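# Sieve Extrapolation of Option-Implied State Price Density from a Bounded Strike Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the limit of the Gauss–Hermite sieve estimator of Lu and Qu (2021) when the call and put strikes fill only a fixed bounded interval. The density is positive and satisfies their conditions on its tails and Hermite coefficients. The truncation order $J$ and the penalty $\alpha$ satisfy growth conditions that include their recommended rates. The estimator converges in $L^2$ to the true density on a window containing the strike range, and to explicit tails outside it. The window is determined by $\lambda=\lim \log(n/\alpha)/(2\sqrt{2J})$ through an elliptic integral. It is the whole line if and only if $J=o((\log n)^2)$, and it is the strike range itself under the recommended rates. With a fixed negative tolerance in the positivity constraint, the limit is uniform in the asset price below a bounded window and zero above it. This limit misprices the options that the estimator fits, and renormalization can cause inconsistency within the strike range. With zero tolerance, the limit, completed if necessary by an atom at price zero, correctly prices every option struck in the window. For $0<\lambda<\infty$, we also obtain the exact exponent of the error on every bounded interval.

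**Keywords:** state price density, extrapolation, Tikhonov regularization, partial identification.
**JEL codes:** C14, G13.

## 1 Introduction

The tails of a state price density (SPD) give the price of insurance against extreme outcomes. They are also where options stop trading. Lu and Qu (2021), henceforth LQ, show that prices on a bounded range of strikes identify a Lipschitz SPD on that range, and beyond it only the mass and the mean of each tail. Their estimator, a penalized regression on Hermite functions, nevertheless returns a density on the whole line, and they count it as an advantage that no tails need to be attached. Their asymptotic theory lets the strikes exhaust the support, so it does not say what these tails are. This paper holds the strike range fixed and asks what the estimator estimates beyond the last strike.

Two answers are plausible. A Hermite series is analytic, so the estimator might continue the true density. Alternatively, the penalty might select the density of smallest norm that fits the prices. We find that the first answer is right up to a sharp horizon. Beyond the horizon, the second is wrong for the estimator as LQ implement it, because its limit does not fit the prices.

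The paper makes three contributions, under the conditions on the density, the strikes, and the tuning parameters in Section 3.1. First, it locates the horizon in closed form, which gives a necessary and sufficient condition for consistency on the whole line. Second, it computes the limit beyond the horizon. This limit is the same for every negative tolerance in the positivity constraint, and it changes when the tolerance is zero. Third, when the horizon is finite and lies strictly beyond the last strike, it gives the exact exponent of the error on every bounded interval. Under Gaussian errors, it also shows that a small penalty attains the farthest horizon possible for densities of the given Hermite order.

The related work falls into three groups. The first concerns option-implied densities. Figlewski (2010) and Qin, Yang, Che, and Feng (2026) attach parametric tails to an interior estimate, and Marinelli (2026) obtains nonnegative approximations by squaring Hermite series. Our question concerns the tails that a global estimator produces without being given any.

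The second group concerns regularization without identification. There, the estimator converges to the element of the identified set with the smallest penalty; see Chen and Pouzo (2012) and Babii and Florens (2017). That conclusion fails here for two reasons. The sieve restricts the estimate outside the strike range, and three of the four tail moments are discontinuous on $L^2$. A similar loss of moment constraints is known in entropy minimization (Hauck, Levermore, and Tits, 2008).

The third group concerns stable analytic continuation. It includes Miller (1970), Landau (1986), Demanet and Townsend (2019), Trefethen (2020), and, for noiseless samples, Huang and Zhang (2026). Landau showed that the extrapolation distance for a band-limited function grows with the logarithm of the accuracy. The closest work is Batenkov, Demanet, and Mhaskar (2019). For a polynomial fit to entire functions of fixed type, they find an extrapolation region with a potential-theoretic error exponent and prove worst-case optimality. Outside that region they give only a growth bound. In our problem the bandwidth grows with the sample, the error exponent is exact for each fixed density, and the limit is determined on both sides of the horizon.

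Two ingredients are borrowed. The elliptic integral is the one in the asymptotics of prolate spheroidal functions (Slepian, 1965; Bonami and Karoui, 2017). The construction of approximants by discretizing a potential comes from weighted approximation theory (Totik, 1994).

Section 2 describes the estimator and defines the horizon. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in the appendix.

## 2 The estimator

Let $S$ be the spot price, $S_T$ the price at maturity, $\tau$ the time to maturity, $r_f$ the risk-free rate, and $\sigma$ the at-the-money implied volatility. Write $s=\sigma\sqrt\tau$, and treat it as a fixed positive number. LQ work with $x=[\log(S_T/S)-r_f\tau]/s$ and transform the strikes in the same way, to $z_1,\dots,z_n$. Let $f$ be the SPD of $x$. In units of $S$, the observed prices are

$$y_i=\int_{-\infty}^\infty g_i(x)f(x)\,dx+\varepsilon_i, \tag{1}$$

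where $g_i(x)=(e^{sx}-e^{sz_i})^+$ for a call and $g_i(x)=(e^{sz_i}-e^{sx})^+$ for a put.

### 2.1 The estimation procedure

Let $h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$ be the orthonormal Hermite functions. Following LQ, integrals are computed over $[-m,m]$ with $m=\max\{10,\log n\}$.

**STEP 1.** Form the matrix $X$ with entries $\int_{-m}^m g_ih_j$, for $i=1,\dots,n$ and $j=0,\dots,J$.

**STEP 2.** Let $\hat f=\sum_{j\le J}\hat\beta_jh_j$, where $\hat\beta$ minimizes

$$|\mathbf y-X\beta|^2+\beta'Q_\alpha\beta\quad\text{subject to}\quad \sum_{j\le J}\beta_jh_j(x)\ge\eta\ \text{ for all }x\in\mathbb R. \tag{2}$$

Here $\mathbf y=(y_1,\dots,y_n)'$. The matrix $Q_\alpha$ is either $\alpha I$ or the positive part of $\alpha I-X'X$ (Fuhry and Reichel, 2012).

**STEP 3 (Optional).** Let $\tilde f=(\hat f-c_n)^+$, where $c_n$ is chosen so that $\int_{-m}^m\tilde f=1$.

LQ recommend $J=\lceil 2(n/\log n)^{1/5}\rceil$, a penalty $\alpha$ of order $n^{1/3}$, and a slightly negative tolerance $\eta$. We also allow $\eta=0$.

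### 2.2 The horizon

Let the strike range be $\mathcal I=[x_c-A,x_c+A]$. Define

$$\delta_n=\sqrt{\alpha/n},\qquad \lambda=\lim_{n\to\infty}\frac{\log(1/\delta_n)}{\sqrt{2J}}. \tag{3}$$

The number $\delta_n$ is the pricing error that (2) accepts in exchange for a change of order one in the estimate. The number $\sqrt{2J}$ is, to first order, the highest frequency in the sieve. For $B>A$, let

$$\Lambda(A,B)=\int_A^B\sqrt{\frac{B^2-t^2}{t^2-A^2}}\,dt=B\,[\mathbf K(k)-\mathbf E(k)],\qquad k^2=1-\frac{A^2}{B^2}, \tag{4}$$

where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals. This function is continuous, and it increases strictly in $B$ from zero to infinity.

The *horizon* $B$ is the solution of $\Lambda(A,B)=\lambda$, with $B=A$ if $\lambda=0$ and $B=\infty$ if $\lambda=\infty$. The *window* is

$$W=[w_-,w_+]=[x_c-B,\ x_c+B],$$

with $W=\mathbb R$ if $B=\infty$.

## 3 Properties of the estimator

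We first state the assumptions and derive the limit. We then study the convergence rate and the optimality of the horizon. All results hold for both choices of $Q_\alpha$, and $\|\cdot\|$ denotes the $L^2(\mathbb R)$ norm.

### 3.1 The limit based on call and put options

**Assumption 1** *The density $f$ is continuous and strictly positive. For some $a>0$ and $\kappa>1$, $f(x)=O(e^{-a|x|^\kappa})$. For some $p>0$ and $0<r\le1$, $\int fh_j=O(e^{-pj^r})$.*

**Assumption 2** *(i) The strikes are nonrandom. The call and put strikes lie in fixed compact intervals $\mathcal I_c$ and $\mathcal I_p$ of positive length, whose union is $\mathcal I$. For some $c>0$ and all large $n$, every subinterval of $\mathcal I_c$ (of $\mathcal I_p$) of length $n^{-1/2}$ contains at least $c\sqrt n$ call (put) strikes. (ii) The $\varepsilon_i$ are independent, with mean zero and uniformly bounded variances.*

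**Assumption 3** *As $n\to\infty$: (i) $\log n/J^r+J/n^{1/5}\to0$; (ii) $J/\alpha\to0$ and $\alpha=O(n^{1-c})$ for some $c>0$; (iii) $\eta\le0$ is fixed; and (iv) the limit $\lambda\in[0,\infty]$ in (3) exists.*

Apart from positivity and the restriction $r\le 1$, Assumption 1 is Assumption 3 of LQ. Assumption 2(i) replaces their requirement that the strikes exhaust the support. It allows a sample consisting of out-of-the-money options only. Assumption 3(i) is their Assumption 5(i), and their error bound also needs $J/\alpha\to0$. We do not use their source condition, Assumption 5(ii).

For $\lambda<\infty$, define the tail moments

$$P_-=\int_{-\infty}^{w_-}f,\qquad M_-=\int_{-\infty}^{w_-}e^{sx}f,\qquad P_+=\int_{w_+}^\infty f,\qquad M_+=\int_{w_+}^\infty e^{sx}f .$$

**Theorem 1** *Let Assumptions 1–3 hold. Then $\|\hat f-f^\dagger\|\to^p0$, where $f^\dagger=f$ on $W$. If $\lambda<\infty$, the tails of $f^\dagger$ are as follows.*

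*(a) If $\eta<0$, then*

$$f^\dagger(x)=2sM_-\,e^{s(x-2w_-)}\quad(x<w_-),\qquad f^\dagger(x)=0\quad(x>w_+).$$

*(b) If $\eta=0$, then*

$$f^\dagger(x)=b_-(e^{sx}-k_-)^+\quad(x<w_-),\qquad f^\dagger(x)=b_+(k_+-e^{sx})^+\quad(x>w_+).$$

*The constants $b_+,k_+>0$ are the unique values that reproduce $P_+$ and $M_+$. If $2M_-\ge e^{sw_-}P_-$, then $b_->0$ and $k_-\ge0$ are the unique values that reproduce $P_-$ and $M_-$. Otherwise, the left tail is the one in (a).*

In case (a), the implied density of $S_T$ is uniform between zero and the price $K_-$ corresponding to $w_-$. Its mass is $2E[S_T/K_-\mid S_T<K_-]\,P_-$, which is nearly twice the true probability when the true tail is concentrated near $K_-$. The right tail disappears, so $f^\dagger$ underprices every call struck in $W$.

The fitted prices are nevertheless consistent. Of the four tail moments, only $M_-$ is a continuous functional on $L^2$. The estimator matches the other three with small positive and negative values far out in the tails, and these vanish in the limit.

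Exact nonnegativity prevents this, apart from a possible escape of mass toward $S_T=0$. In case (b), place any missing mass at that point. The result is a probability distribution with the true forward price and the true call and put prices at every strike in $W$.

**Corollary 1** *Under Assumptions 1–3, $\|\hat f-f\|\to^p0$ if and only if $J=o((\log n)^2)$.*

This condition is compatible with Assumption 3(i) exactly when $r>1/2$. The density is then entire, so there is no conflict with LQ's identification result. Within the range of Assumption 3, raising $J$ shortens the horizon.

Step 3 can carry the error in the tails into the strike range.

**Corollary 2** *Let Assumptions 1–3 hold with $\lambda<\infty$, and let $\Delta=2e^{-sw_-}M_--P_--P_+$. If $\eta<0$ and $\Delta>0$, then $c_n\to^pc^\dagger>0$, where $\int(f^\dagger-c^\dagger)^+=1$. In this case $\tilde f\to^p(f-c^\dagger)^+$ in $L^2(\mathcal I)$, so $\tilde f$ is inconsistent on every subinterval of the strike range. If $\eta=0$ or $\Delta\le0$, then $c_n\to^p0$.*

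### 3.2 Convergence rates and optimality of the horizon

For $0<\lambda<\infty$, let $\omega=1$ on $\mathcal I$, let $\omega=0$ outside $W$, and let

$$\omega(x)=\frac1\lambda\int_{|x-x_c|}^B\sqrt{\frac{B^2-t^2}{t^2-A^2}}\,dt\qquad\text{for }x\in W\setminus\mathcal I .$$

**Theorem 2** *Let Assumptions 1–3 hold, and let $E$ be a compact interval of positive length. If $0<\lambda<\infty$, then*

$$\sup_{x\in E}|\hat f(x)-f(x)|=\delta_n^{\,\min_E\omega+o_p(1)} .$$

*If $\lambda=\infty$, the left-hand side is at most $\delta_n^{1-o_p(1)}$.*

The first statement is both an upper and a lower bound, and it holds for every density satisfying the assumptions. Neither the horizon nor the exponent depends on $f$, $s$, $\eta$, or the distribution of the strikes within $\mathcal I$.

**Theorem 3** *Let Assumptions 1, 2, and 3(i) hold, with i.i.d. nondegenerate Gaussian errors. Suppose that $\lambda_0=\lim\log n/(2\sqrt{2J})$ exists and is finite, and let $W_0$ be the corresponding window. For every $x_0\notin W_0$, there are probability densities $v_n$ with the following properties:*

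*(i) Each $v_n$ is the restriction to $[-m,m]$ of a nonnegative Hermite series of order $J$, and these series are bounded in $L^2$.*

*(ii) The sequence $v_n(x_0)$ has a limit different from $f(x_0)$.*

*(iii) The total variation distance between the laws of $\mathbf y$ under $v_n$ and under $f$ tends to zero.*

Thus no estimator is consistent at $x_0$ both under $f$ and along $v_n$. The LQ estimator with $\alpha=J\log n$ has $W=W_0$, so it attains this bound.

### 3.3 Discussion

**(I1)** The recommended rates satisfy Assumption 3 with $\lambda=0$. The window is then the strike range, and the estimator does not extrapolate. The same holds if $\alpha$ is chosen by cross validation from a fixed finite grid of positive multiples of $n^{1/3}$. The value $\alpha=0$ is not covered.

**(I2)** LQ take $\eta<0$ to absorb the truncation error. Lemma A.4 shows that this is asymptotically unnecessary. A truncated expansion of $f$ can be made nonnegative, within the sieve, at a cost smaller than any power of $1/n$. The problem (2) remains convex when $\eta=0$.

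**(I3)** The results are limits as $J$ and $m$ diverge with the strike range fixed. We give no rate for the convergence of the tails, and it may be slow. In particular, the results do not describe LQ's empirical estimates, which use only a few Hermite functions.

## 4 An illustration

Consider the Black–Scholes model with $s=0.06$, so that $f$ is the $N(-s/2,1)$ density and Assumption 1 holds with $r=1$. Let $\mathcal I=[-2,3]$. The following numbers are evaluations of the formulas in Sections 2 and 3.

Under the recommended tuning, $W=[-2,3]$, $P_-=0.0244$, $M_-=0.0212$, and $P_+=0.0012$. For every $\eta<0$, the limit assigns mass $0.0478$ to the left tail. It values the put with the lowest strike at $0.0212$, against a true price of $0.00048$. Since $\Delta=0.022>0$, Step 3 makes the estimator inconsistent throughout the strike range. With $\eta=0$, the limit has the correct tail masses and option prices.

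Now let $\alpha=J\log n$ and $J\sim(\log n)^2/(8\lambda^2)$. The window widens with $\lambda$ as follows.

| $\lambda$ | 0.63 | 1.78 | 4.73 |
|---|---|---|---|
| $W$ | $[-2.39,\ 3.39]$ | $[-3.04,\ 4.04]$ | $[-4.50,\ 5.50]$ |

With $J\sim(\log n)^{3/2}$, the estimator is consistent on the whole line.

## 5 Conclusion

Under Assumptions 1–3, the Gauss–Hermite sieve estimator recovers the SPD up to a horizon given by an elliptic integral. Beyond the horizon, its limit depends on the true tails only through their masses and means. A negative tolerance loses three of these four moments and can make the renormalized estimate inconsistent where options trade. Imposing nonnegativity exactly removes both problems, once mass escaping toward price zero is counted as an atom there.

## Appendix

The letters $C$ and $c$ denote positive constants independent of $n$. Let $N=\sqrt{2J}$. Let $V_t$ be the span of the $h_j$ with $j\le t$, let $\Pi_t$ be the projection onto $V_t$, and let $f_J=\Pi_Jf$. We take $x_c=0$. In the general case, the functions $U$ and $F$ below are translated by $x_c$.

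A sequence is *negligible* if it is $O(n^{-b})$ for every $b$. A sequence of functions is negligible if its sup and $L^2$ norms are. Because $|h_j|\le1$, Assumptions 1 and 3(i) make $e^{-cJ}$ and $f-\Pi_{\theta J}f$ negligible for all $c,\theta>0$.

Define $T:V_J\to\mathbb R^n$ by $(Td)_i=\alpha^{-1/2}\int_{-m}^mg_id$. Its norm is at most polynomial in $n$. Let

$$\mu^{(n)}(d)=\left(\int_{-m}^{-A}d,\ \int_{-m}^{-A}e^{sx}d,\ \int_A^md,\ \int_A^me^{sx}d\right),$$

and let $\mu=(\mu_1,\dots,\mu_4)$ be the same vector with $m=\infty$. Let $\mathcal C$ be the set of continuous functions with compact support disjoint from $W$. Define

$$\mathcal N_0=\{\phi\in\mathcal C:\mu(\phi)=0\},\qquad \mathcal N=\{d\in L^2: d=0\text{ on }W,\ \mu_2(d)=0\}.$$

If $\lambda=\infty$, these sets equal $\{0\}$. If $\lambda<\infty$, fix $\chi_1,\dots,\chi_4\in\mathcal C$ such that $\mu(\chi_l)$ is the $l$-th unit vector $e_l$.

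**Lemma A.1** *(i) For $z=x+iy$, $\sum_{j\le J}|h_j(z)|^2\le CNe^{2N|y|+y^2}$. If $y=1/N$, the sum is at most $CNe^{-x^2/(2J)}$.*

*(ii) Let $0<\theta<\theta'$. Uniformly over real $t$ with $t^2\le2\theta J$, the functions $e^{-x^2/2+itx}$ and $e^{-(x-t)^2/2}$ differ from their projections on $V_{\theta'J}$ by $O(e^{-cJ})$, in the sup and $L^2$ norms.*

*(iii) For $v\in V_J$, $\|v^{(k)}\|\le C_kJ^{k/2}\|v\|$.*

**Proof of Lemma A.1.** Mehler's formula gives, for $t>0$,

$$\sum_{j\ge0}e^{-2tj}|h_j(z)|^2=[\pi(1-e^{-4t})]^{-1/2}\exp(-x^2\tanh t+y^2\coth t).$$

Multiply by $e^{2tJ}$, take $t=(|y|+1/N)/N$, and use $\coth t\le1+1/t$. If $y=1/N$, then $t=1/J$ and $\tanh t\ge1/(2J)$. This proves (i).

For both functions in (ii), the squared modulus of the $j$-th Hermite coefficient is $\sqrt\pi$ times the Poisson probability of $j$ with mean $t^2/2\le\theta J$. This probability is at most $\exp\{-uj+\theta J(e^u-1)\}$ for every $u>0$. Choose $u$ with $\theta(e^u-1)<u\theta'$, and sum the square roots over $j>\theta'J$.

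Part (iii) follows from $h_j'=\sqrt{j/2}\,h_{j-1}-\sqrt{(j+1)/2}\,h_{j+1}$. ■

The next two lemmas use the following potential. For $0<A<B<\infty$, define on the closed upper half-plane

$$\Phi(z)=\int_B^z\sqrt{\frac{t^2-B^2}{t^2-A^2}}\,dt,$$

with the branch of the root that tends to one at infinity. Let $U=U_{A,B}=\operatorname{Im}\Phi$, extended by $U(\bar z)=U(z)$. Let $\Sigma=\{x\in\mathbb R:|x|\le A\text{ or }|x|\ge B\}$. The derivative $\Phi'$ is positive on the interior of $\Sigma$, is purely imaginary on $\mathbb R\setminus\Sigma$, and equals $1+O(z^{-2})$ at infinity. This gives the following properties.

**(U1)** $U$ is even, uniformly continuous on $\mathbb C$, and harmonic off $\Sigma$. On the real line it equals $-\Lambda(A,B)$ for $|x|\le A$, zero for $|x|\ge B$, and $-\int_{|x|}^B|\Phi'|$ in between.

**(U2)** $U(z)-|y|\to0$ as $|z|\to\infty$, and $U(z)=O(|z-B|^{3/2})$ as $z\to B$.

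**(U3)** With $\nu(t)=\pi^{-1}\int_0^t\operatorname{Re}\Phi'\le Ct$, we have $U(z)=U(0)+\int_0^\infty\log|1-z^2/t^2|\,d\nu(t)$.

To verify (U3), note that both sides have distributional Laplacian $2\operatorname{Re}\Phi'(x)\,dx$, carried by the real line. The right side minus the left side is therefore harmonic. It is bounded above by $C(1+|z|)$, so it is affine. It is also even and vanishes at zero, so it is zero.

**Lemma A.2** *Under Assumptions 2 and 3, let $d_n\in V_J$ satisfy $\|d_n\|+|Td_n|=O(1)$. Then:*

*(i) $\mu^{(n)}(d_n)\to0$.*

*(ii) If $0<\lambda<\infty$, then $N^{-1}\log|d_n|\le U_{A,B}+o(1)$ uniformly on compact subsets of $\mathbb C$. If $\lambda=\infty$, then $|d_n|\le\delta_n^{1-o(1)}$ uniformly on compact subsets of $\mathbb R$.*

*(iii) Every weak limit point of $d_n$ belongs to $\mathcal N$.*

**Proof of Lemma A.2.** For $t\in\mathcal I_c$, let $u(t)=\int_t^m(e^{sx}-e^{st})d_n(x)\,dx$. Then

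$$u'(t)=-se^{st}\int_t^md_n,\qquad u''=su'+se^{st}d_n. \tag{A.1}$$

In this proof, norms of $u$ are taken over $\mathcal I_c$. Partition $\mathcal I_c$ into cells of length $h\in[n^{-1/2},2n^{-1/2}]$. If $t$ and $z_i$ lie in the same cell, then $u(t)^2\le2u(z_i)^2+2h\int_{\rm cell}u'^2$. Average over the call strikes in the cell, integrate over $t$, and sum over the cells. This gives

$$\|u\|^2\le C\delta_n^2|Td_n|^2+Cn^{-1}\|u'\|^2 .$$

The interpolation inequality $\|u'\|\le C(\|u\|+\|u\|^{1/2}\|u''\|^{1/2})$ and (A.1) imply $\|u'\|\le C(\|u\|+1)$. Since $n^{-1}\le\delta_n^2$ for large $n$, we obtain $\|u\|=O(\delta_n)$, and $u$ is bounded in the Sobolev space $H^2$. Hence $u\to0$ in $C^1$ and weakly in $H^2$.

By (A.1), $d_n\to0$ weakly on $\mathcal I_c$, and $\int_t^md_n$ and $\int_t^me^{sx}d_n$ tend to zero for $t\in\mathcal I_c$. The put price function satisfies the same differential equation and gives the corresponding conclusions for $\mathcal I_p$ and the left tail. Thus $d_n\to0$ weakly on $\mathcal I$, and (i) follows.

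Suppose $\lambda>0$, so that $J=O((\log n)^2)$. By (A.1) and Lemma A.1(iii), $\|u\|_{H^k}\le C_kJ^{k/2}$. For every $k>3$, Sobolev embedding and interpolation give

$$\sup_{\mathcal I_c}|d_n|\le C\|u\|_{H^3}\le C_k\|u\|^{1-3/k}\|u\|_{H^k}^{3/k}\le C_k\delta_n^{1-3/k}J^{3/2}.$$

The same bound holds on $\mathcal I_p$. Since $\log(1/\delta_n)\ge c\log n$, we conclude that $\sup_{\mathcal I}|d_n|\le\delta_n^{1-o(1)}$.

Fix a finite $B'>A$ with $\Lambda(A,B')\le\lambda$. Let $N'=\log(1/\delta_n)/\Lambda(A,B')$, so that $N'\ge(1-o(1))N$. The function $\log|d_n|/N'-U_{A,B'}$ is subharmonic on $\{|z|<R\}\setminus\Sigma$, where $\Sigma$ corresponds to $(A,B')$. It is at most $o(1)$ on $[-A,A]$ by the preceding bound. By Lemma A.1(i), it is at most $o(1)$ on $B'\le|x|\le R$, and at most $|y|-U_{A,B'}(z)+o(1)$ on $|z|=R$. Apply the maximum principle and let $R\to\infty$, using (U2). This yields

$$\log|d_n|/N'\le U_{A,B'}+o(1)\quad\text{uniformly on compact sets.}$$

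If $\lambda<\infty$, take $B'=B$. If $\lambda=\infty$, let $B'\to\infty$. Then $\Lambda(A,B')/B'\to\infty$, while $U_{A,B'}(x)+\Lambda(A,B')\le B'\operatorname{arcosh}(|x|/A)$ for $|x|\ge A$. Hence $U_{A,B'}/\Lambda(A,B')\to-1$ uniformly on compact subsets of $\mathbb R$. This proves (ii).

A weak limit point vanishes on $\mathcal I$, and by (ii) it vanishes on $W$. Its moment $\mu_2$ is zero by (i), because $e^{sx}1\{x<-A\}\in L^2$. ■

**Lemma A.3** *Under Assumption 3 with $\lambda<\infty$, let $\phi\in\mathcal C$. There are $\theta<1$ and $\phi_n\in V_{\theta J}$ such that:*

*(i) $\phi_n\to\phi$ uniformly and in $L^2$, and $\mu^{(n)}(\phi_n)\to\mu(\phi)$;*

*(ii) $\sup_{\mathcal I}|\phi_n|=o(\delta_n)$;*

*(iii) for every $b$ there is an $R$ with $\sup_{|x|\ge R}|\phi_n|=O(n^{-b})$.*

**Proof of Lemma A.3.** Given $|x_0|>B$, choose $B'\in(B,|x_0|)$. Then choose $\gamma>0$ and $\rho\in(0,1)$ such that $A'=A+\gamma<B'$ and $\rho\Lambda(A',B')>\lambda$. By a partition of unity, we may assume that $\phi$ is supported in $[x_0-\gamma,x_0+\gamma]$. In this proof, $U$ and $\nu$ correspond to $(A',B')$.

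We first discretize the potential. Let $L=\rho N/2$, let $t_k$ be the smallest solution of $L\nu(t)=k$, and define

$$F(z)=e^{LU(0)}\prod_{k\ge1}(1-z^2/t_k^2).$$

For $y\ne0$, (U3) and integration by parts give

$$\log|F(z)|-LU(z)=\int_0^\infty\{L\nu(t)\}\operatorname{Re}\left(\frac1{t-z}+\frac1{t+z}-\frac2t\right)dt,$$

where the fractional part $\{L\nu(t)\}$ is at most $\min(1,CLt)$. For $t\ge2|z|+1$, the expression in parentheses is $O(|z|^2/t^3)$. On the remaining range, bound its three terms separately. The result is

$$\big|\log|F(z)|-LU(z)\big|\le C\left[\log L+\log(2+|z|)+\log^+(1/|y|)\right]. \tag{A.2}$$

The zeros of $F$ are real, so $|F(x+iy)|$ increases with $|y|$. By (A.2) and (U2), $F$ has exponential type at most $L$. Evaluate (A.2) at $y=1/L$, and use the uniform continuity of $U$ together with $U(x_0)=0$. Uniformly over real $x$, we obtain

$$|F(x)|\le(2+|x|)^Ce^{LU(x)+o(N)},\qquad |F(x_0+i/L)|\ge e^{-o(N)}.$$

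We next construct an approximate identity. Let $q=\lfloor(1-\rho)N/4\rfloor$ and $G(z)=F(z)\operatorname{sinc}^q(z-x_0)$, where $\operatorname{sinc}t=\sin t/t$. For large $n$, $G$ is real and square integrable on $\mathbb R$, and has type at most $L+q$. By the Paley–Wiener theorem, its Fourier transform is supported in $[-L-q,L+q]$. The Cauchy–Schwarz inequality then gives

$$e^{-o(N)}\le|G(x_0+i/L)|\le\sqrt{L+q}\;e^{(L+q)/L}\|G\|,$$

where the first inequality uses $|\operatorname{sinc}(iy)|\ge1$. Thus $\|G\|\ge e^{-o(N)}$. The probability density $D=G^2/\|G\|^2$ therefore satisfies

$$D(x)\le(2+|x|)^Ce^{\rho NU(x)+o(N)}|\operatorname{sinc}(x-x_0)|^{2q}.$$

This bound has three consequences. First, since $U\le0$ on $\mathbb R$, $D$ converges weakly to the point mass at $x_0$. Second, on $[-A',A']$ we have $D\le e^{-\rho\Lambda(A',B')N+o(N)}=o(\delta_n)$, because $\log(1/\delta_n)=\lambda N+o(N)$. Third, $D(x)\le|x-x_0|^{-q}$ for $|x-x_0|\ge2$ and large $n$, where $q\ge c\log n$ because $\lambda<\infty$.

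Let $\psi(t)=e^{(x_0+t)^2/2}\phi(x_0+t)$, which is supported in $[-\gamma,\gamma]$. Let $\tilde\phi_n=e^{-x^2/2}(D*\psi)$. The first consequence gives $|\tilde\phi_n-\phi|\le o(1)e^{-x^2/2}$, so $\tilde\phi_n$ satisfies (i). The other two give (ii) and (iii).

Finally, the Fourier transform of $D*\psi$ is uniformly bounded and supported in $|t|\le2(L+q)\le(1+\rho)N/2$. Choose $\theta$ with $(1+\rho)^2/4<\theta<1$, and let $\phi_n=\Pi_{\theta J}\tilde\phi_n$. By Fourier inversion and Lemma A.1(ii), $\phi_n-\tilde\phi_n$ is negligible. Since $me^{sm}$ and $1/\delta_n$ are at most polynomial in $n$, $\phi_n$ also satisfies (i)–(iii). ■

**Lemma A.4** *Let $0<\theta<1$. For large $J$ and every $v\in V_{\theta J}$, there is a $w\in V_J$ with $v+w\ge0$ and*

$$\|w\|+\sup|w|\le CJ^C\left(\sup v^-+e^{-cJ}\|v\|\right),$$

*where $v^-=\max(-v,0)$.*

**Proof of Lemma A.4.** For even $j\le J$, write $h_j=e^{-x^2/2}R_1R_2$. Here the polynomials $R_1$ and $R_2$ have the same leading coefficient and take the zeros of $h_j$ alternately. These zeros lie in $|t|\le\sqrt{2J+1}$. For $z=x+i/N$, pairing consecutive zeros gives

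$$\big|\log|R_1(z)/R_2(z)|\big|\le\int_{|t|\le\sqrt{2J+1}}\frac{dt}{|z-t|}\le2\log(CJ).$$

Hence $R_l(x)^2\le|R_l(z)|^2\le CJ^2|R_1(z)R_2(z)|$ for $l=1,2$. By Lemma A.1(i), the function $\bar h_j=e^{-x^2/2}(R_1^2+R_2^2)/2\in V_j$ satisfies

$$|h_j(x)|\le \bar h_j(x)\le CJ^2|h_j(x+i/N)|\le CJ^Ce^{-x^2/(4J)}.$$

The recurrence

$$h_{j+1}=\sqrt{2/(j+1)}\,xh_j-\sqrt{j/(j+1)}\,h_{j-1} \tag{A.3}$$

bounds each odd-order $|h_j|$ by $\sqrt2|x|$ times the sum of the lower even-order ones. Let $w_0=J(1+x^2)\sum \bar h_j$, with the sum over even $j\le J-2$. Then

$$w_0\in V_J,\qquad w_0\ge\sum_{j\le J-2}|h_j|,\qquad \|w_0\|+\sup w_0\le CJ^C .$$

Choose $\theta<\theta_1<\theta_2<\theta_3<1$. Suppose first that $t^2\le2\theta_2J$. The projection of $e^{-(x-t)^2/2}$ on $V_{\theta_3J}$ has coefficients bounded by $\pi^{1/4}$, and by Lemma A.1(ii) it equals $1-o(1)$ at $x=t$. Therefore $w_0(t)\ge1/2$.

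Suppose next that $t^2\ge2\theta_2J$ and, by symmetry, $t>0$. Induction in (A.3) gives $h_{j+1}(t)/h_j(t)\ge2\sqrt{\theta_2/\theta_1}-1>1$ for $j+1\le\theta_1J$. Therefore

$$|v(t)|\le Ce^{-cJ}\|v\|\,|h_{\lfloor\theta_1J\rfloor}(t)|\le Ce^{-cJ}\|v\|\,w_0(t).$$

The function $w=(2\sup v^-+Ce^{-cJ}\|v\|)\,w_0$ has the required properties. ■

**Lemma A.5** *Under Assumptions 1–3, let $\phi\in\mathcal N_0$. There are $d_n\in V_J$ with $d_n\to\phi$ uniformly and in $L^2$, $|Td_n|\to0$, and $\int_{-m}^md_n=o(\delta_n)$. If $f+\phi>\eta$ everywhere, they can be chosen so that $f_J+d_n\ge\eta$ for large $n$.*

**Proof of Lemma A.5.** If $\lambda=\infty$, then $\phi=0$, and we start from $d_n=0$ and $\theta=1/2$. Otherwise, apply Lemma A.3 to $\phi,\chi_1,\dots,\chi_4$ with a common $\theta$. Since $\mu^{(n)}(\chi_{l,n})\to e_l$ and $\mu^{(n)}(\phi_n)\to0$, there are numbers $a_{l,n}\to0$ such that

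$$d_n=\phi_n-\sum_la_{l,n}\chi_{l,n}\quad\text{satisfies}\quad\mu^{(n)}(d_n)=0.$$

This sequence has properties (i)–(iii) of Lemma A.3. On each of $[-m,-A]$ and $[A,m]$, every payoff $g_i$ is a linear combination of $1$ and $e^{sx}$. Hence $\int_{-m}^mg_id_n=\int_{\mathcal I}g_id_n=o(\delta_n)$ uniformly in $i$, and $|Td_n|\to0$. Similarly, $\int_{-m}^md_n=o(\delta_n)$.

Now let $f+\phi>\eta$. If $\eta<0$, then $\inf(f+\phi)>\eta$, and uniform convergence suffices. If $\eta=0$, let $v=\Pi_{\theta J}f+d_n$. Given $b$, choose $R$ as in Lemma A.3(iii). For large $n$, $v$ is positive on $[-R,R]$ and at least $-Cn^{-b}$ elsewhere. Thus $\sup v^-$ is negligible, and so is the function $w$ of Lemma A.4. Replace $d_n$ by $v+w-f_J$. This is a negligible change, so the other properties are preserved. ■

Let $\mathcal D=\mathcal N$ if $\eta<0$. If $\eta=0$, let

$$\mathcal D=\{d\in\mathcal N: f+d\ge0,\ \mu_1(d)\le0,\ \mu_3(d)=0,\ \mu_4(d)\le0\}.$$

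**Lemma A.6** *Under Assumption 1: (i) $\mathcal N_0$ is dense in $\mathcal N$; (ii) $f^\dagger$ is well defined, and $d^\dagger=f^\dagger-f$ is the unique minimizer of $\|f+d\|$ over $\mathcal D$; (iii) $d^\dagger$ is an $L^2$ limit of functions $\phi\in\mathcal N_0$ with $f+\phi>\eta$.*

**Proof of Lemma A.6.** We may assume $\lambda<\infty$. Let $\zeta$ be a continuous probability density supported in $[1,2]$. As $R\to\infty$, the three functions

$$R^{-1}\zeta(-x/R),\qquad e^{-sx}\zeta(x-R),\qquad R^{-1}\zeta(x/R)$$

tend to zero in the sup and $L^2$ norms. Their moment vectors are $e_1+o(1)$, $e_4+o(1)$, and $e_3+C_Re_4$ for some number $C_R$. Correct the first two with the $\chi_l$. Then correct the third with the second, taken with a much larger $R$. This shows that each of $e_1,e_3,e_4$ is the moment vector of functions in $\mathcal C$ that are arbitrarily small in both norms.

Consequently, any $\phi\in\mathcal C$ can be moved into $\mathcal N_0$ by subtracting $\mu_2(\phi)\chi_2$ and an arbitrarily small function. Since $\mu_2$ is continuous on $L^2$, (i) follows.

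Let $\eta<0$. Then (ii) is the Cauchy–Schwarz inequality. For (iii), take cutoffs $\chi\in\mathcal C$ with $0\le\chi\uparrow1$ off $W$. We have $f+\chi d^\dagger\ge0$ and $\mu_2(\chi d^\dagger)\to0$, so the preceding correction preserves $f+\phi>\eta$.

Let $\eta=0$. Under the density proportional to $(k-e^{sx})^+$ on $x>w_+$, the mean of $e^{sx}$ is continuous in $k$. It tends to $e^{sw_+}$ as $k\downarrow e^{sw_+}$ and to infinity as $k\to\infty$. Under the density proportional to $(e^{sx}-k)^+$ on $x<w_-$, the mean is also continuous. It equals $e^{sw_-}/2$ at $k=0$ and tends to $e^{sw_-}$ as $k\uparrow e^{sw_-}$. The constants in Theorem 1(b) therefore exist, and we set $k_-=0$ in the exceptional case. In all cases $\mu(d^\dagger)=-\gamma e_1$ with $\gamma\ge0$, so $d^\dagger\in\mathcal D$.

For $d\in\mathcal D$, write $v=f+d\ge0$. Dropping the positive parts from $f^\dagger$ gives

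$$\langle f^\dagger,v-f^\dagger\rangle\ge\int_{-\infty}^{w_-}b_-(e^{sx}-k_-)(v-f^\dagger)+\int_{w_+}^\infty b_+(k_+-e^{sx})(v-f^\dagger).$$

The right side equals $-b_-k_-\mu_1(d)-b_+\mu_4(d)\ge0$. Hence $\|v\|^2\ge\|f^\dagger\|^2+\|v-f^\dagger\|^2$. This proves (ii), including the uniqueness of the constants.

For (iii), fix $t\in(0,1)$ and let $\phi=t[\chi d^\dagger+\gamma R^{-1}\zeta(-x/R)]$. Then $f+\phi\ge(1-t)f$. As $\chi\uparrow1$ and $R\to\infty$, we have $\phi\to td^\dagger$ in $L^2$ and $\mu(\phi)\to0$. The correction $\sum_l\mu_l(\phi)\chi_l$ has fixed compact support and tends to zero uniformly, so subtracting it preserves strict positivity. Finally, let $t\uparrow1$. ■

**Proof of Theorem 1.** Regard $Q=Q_\alpha/\alpha$ as an operator on $V_J$. Under both specifications, $Q$ commutes with $T'T$, and

$$0\le Q\le I,\qquad I-Q\le T'T. \tag{A.4}$$

Let $\xi$ be the projection of $\alpha^{-1/2}\mathbf y-Tf_J$ on the range of $T$. Its mean is negligible by Assumptions 1 and 3(i), and its total variance is $O(J/\alpha)$. Hence $\xi\to^p0$. Every subsequence has a further subsequence along which $\xi\to0$ almost surely. It therefore suffices to treat $\xi$ as a deterministic sequence tending to zero.

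The error $\hat d=\hat f-f_J$ minimizes

$$\Psi_n(d)=|Td|^2-2\xi'Td+\langle d,Qd\rangle+2\langle Qd,f_J\rangle$$

over $d\in V_J$ with $f_J+d\ge\eta$. Let $\Psi(d)=\|f+d\|^2-\|f\|^2$. By (A.4), the sequences in Lemma A.5 satisfy

$$\|(I-Q)d_n\|\le|Td_n|\to0, \tag{A.5}$$

so $\Psi_n(d_n)\to\Psi(\phi)$. By Lemma A.6(iii),

$$\limsup\Psi_n(\hat d)\le\Psi(d^\dagger). \tag{A.6}$$

Also by (A.4), $|Td|^2+\langle d,Qd\rangle\ge\max(|Td|^2,\|d\|^2)$. Therefore (A.6) implies $\|\hat d\|+|T\hat d|=O(1)$. The same bound holds for $Q\hat d$, because $|TQ\hat d|\le|T\hat d|$.

Pass to a subsequence along which $\hat d\to d$ and $Q\hat d\to d'$ weakly. By Lemma A.2, $d$ and $d'$ belong to $\mathcal N$. For $\phi\in\mathcal N_0$, (A.5) gives

$$\langle d-d',\phi\rangle=\lim\langle\hat d,(I-Q)d_n\rangle=0.$$

Thus $d'=d$ by Lemma A.6(i).

We next verify that $d\in\mathcal D$ when $\eta=0$. Since $\hat f\ge0$, we have $f+d\ge0$. By Lemma A.2(i), $\mu^{(n)}(\hat f)\to\mu(f)$. Restrict these integrals to $|x|\le R$, pass to the weak limit, and let $R\to\infty$. This gives $\mu_l(d)\le0$ for every $l$. Moreover, $\int_R^m\hat f\le e^{-sR}\int_A^me^{sx}\hat f\le Ce^{-sR}$, so $\mu_3(d)=0$.

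Since $d'=d$, we have $\Psi_n(\hat d)\ge\|\hat d\|^2+2\langle d,f\rangle+o(1)$. Combine this with weak lower semicontinuity, (A.6), and Lemma A.6(ii):

$$\Psi(d)\le\limsup\|\hat d\|^2+2\langle d,f\rangle\le\Psi(d^\dagger)\le\Psi(d).$$

Hence $d=d^\dagger$ and $\|\hat d\|\to\|d\|$, so $\hat d\to d^\dagger$ in norm. The limit does not depend on the subsequence. ■

**Proof of Corollary 1.** By Assumption 3(ii), $\log(1/\delta_n)$ is of exact order $\log n$. Thus $\lambda=\infty$ if and only if $J=o((\log n)^2)$, and in that case $f^\dagger=f$. If $\lambda<\infty$, then $f^\dagger$ vanishes for large $x$, while $f$ does not. ■

**Proof of Corollary 2.** The function $\Gamma_n(c)=\int_{-m}^m(\hat f-c)^+$ is nonincreasing. For $c<0$, it is at least $2m|c|-\sqrt{2m}\|\hat f\|$, which diverges. For $c>0$, the set where $\hat f>c$ or $f^\dagger>c$ has measure at most $(\|\hat f\|^2+\|f^\dagger\|^2)/c^2$. Theorem 1 and the Cauchy–Schwarz inequality then give $\Gamma_n(c)\to^p\int(f^\dagger-c)^+$.

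This limit is continuous in $c$ and strictly decreasing while positive. Its value at $c=0$ is $1+\Delta$ if $\eta<0$, and is at most one if $\eta=0$. The claims about $c_n$ follow, and the limit of $\tilde f$ then follows from Theorem 1. ■

**Proof of Theorem 2.** We again treat $\xi$ as deterministic. Since $f-f_J$ is negligible, it suffices to study $\hat d$. Lemma A.2(ii) gives both upper bounds, because $\omega=-U/\lambda$ on $\mathbb R$ and $\log\delta_n\sim-\lambda N$ when $0<\lambda<\infty$.

Suppose that the lower bound fails. Let $\ell_n=N^{-1}\log|\hat d|-U$. By the continuity of $U$, there are $\gamma>0$ and an interval $E'\subset E$ of positive length such that $\ell_n\le-\gamma$ on $E'$ along a subsequence. The function $\ell_n$ is subharmonic off $\Sigma$, and it is at most $o(1)$ uniformly on compact sets.

We use the two-constants theorem: a subharmonic function on a bounded domain that is at most $\epsilon\ge0$ everywhere, and at most $-\gamma$ on a boundary arc, is at most $\epsilon-\gamma H$, where $H$ is the harmonic measure of the arc.

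Fix $0<\rho_0<B-A$ and a closed arc of the circle $|z-B|=\rho_0$ in the open upper half-plane. Applied in a large upper half-disc, the theorem gives $\ell_n\le-\gamma'$ on this arc, for some $\gamma'>0$ and large $n$. Applied in the slit disc $\{|z-B|<\rho_0\}\setminus[B,\infty)$, it then gives $\ell_n\le-\gamma'H+o(1)$.

The map $z\mapsto\sqrt{B-z}$ takes the slit disc to a half-disc, and takes the slit to its diameter, where $H$ vanishes. Reflection and Hopf's lemma give $H(z)\ge c\operatorname{Re}\sqrt{B-z}$ near $B$. By (U2), uniformly in a neighborhood of $B$,

$$N^{-1}\log|\hat d(z)|\le C|z-B|^{3/2}-c\operatorname{Re}\sqrt{B-z}+o(1).$$

The left side is subharmonic on all of $\mathbb C$. For $|x-B|\le\rho/2$, the normalized Poisson kernel of the circle $|z-B|=\rho$ is at least $1/3$. For such $x$, therefore,

$$N^{-1}\log|\hat d(x)|\le C\rho^{3/2}-c\rho^{1/2}+o(1).$$

For a small fixed $\rho$, this forces $\hat d\to0$ uniformly on $[B,B+\rho/2]$. By Theorem 1, $f=f^\dagger$ there. Thus $f$ equals a function of the form $a_1+a_2e^{sx}$ on an interval.

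However, $\lambda>0$ and Assumption 3(i) imply $r>1/2$. By Lemma A.1(i), the Hermite series of $f$ then converges uniformly on compact subsets of $\mathbb C$, so $f$ is entire. It follows that $f=a_1+a_2e^{sx}$ on $\mathbb R$, which is impossible for a density. ■

**Proof of Theorem 3.** The proofs of Lemmas A.3–A.5 use $J/\alpha\to0$ only to ensure $\alpha\ge1$. We may therefore apply them with $\alpha=1$ and $\eta=0$, in which case $W=W_0$.

Evaluation at $x_0$ is not a linear combination of $\mu_1,\dots,\mu_4$ on $\mathcal C$. Hence there is a $\phi\in\mathcal N_0$ with $\phi(x_0)\ne0$, and after rescaling $f+\phi>0$. Lemma A.5 gives nonnegative functions $f_J+d_n\in V_J$ that converge to $f+\phi$ uniformly and in $L^2$. Their restrictions to $[-m,m]$ have mass $1+o(n^{-1/2})$, and their price vectors are within $o(1)$ of that of $f$ in Euclidean norm.

Let $v_n$ be the normalized restrictions. Normalization changes each price by $o(n^{-1/2})$, uniformly in $i$. The two Gaussian laws of $\mathbf y$ thus have the same covariance, a fixed multiple of the identity, and their means differ by $o(1)$ in Euclidean norm. Their total variation distance tends to zero. ■
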